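# Scheduling Cumulative Updates from Arbitrarily Correlated Stationary Sources: A Tight Factor of Three for Joint Log-Loss in the Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver polls $N$ of $M$ correlated sources per slot, and its inference error is a non-separable function of the Age of Information (AoI) vector. Existing guarantees for efficient policies require weak correlation or a particular correlation model. We study signal-agnostic scheduling for the time-average error, where the error function is accessed through queries. First, suppose that each update carries all symbols its source has produced since its previous update. We show that the joint log-loss on the undelivered symbols is then an $L^\natural$-concave function of the ages, for every stationary finite-alphabet process. Second, for every nonnegative, nondecreasing, $L^\natural$-concave error function, a randomized polynomial-time algorithm finds a stationary randomized policy whose expected error is at most $3+\epsilon$ times the optimum. Third, the constant is tight. For joint log-loss, a ratio of $3-\epsilon$ requires exponentially many queries, even when the symbols are i.i.d. over time. Finally, if the log-loss is scored separately for each source and then summed, polynomially many queries cannot guarantee a ratio of smaller order than $M^{1/3}/\log M$.

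## I. Introduction

Camera networks, connected vehicles and environmental sensors send their observations to a common receiver over a shared channel. These observations overlap, often heavily. The value of an update from one source therefore depends on what the receiver has recently heard from the others.

The *Age of Information* (AoI) of a source is the time since its freshest delivered observation was generated [2]. Shisher, Tripathi, Chiang and Brinton [1] formulate the scheduling of correlated sources as the minimization of a non-separable function of the AoI vector, and they ask for policies that work under any correlation structure. Their Maximum Gain First (MGF) policy replaces this function by a separable one. The resulting optimality bound deteriorates as the correlation grows, which is also when a scheduler has the most to gain. This leaves the following question:

> ***When can an efficient scheduler be guaranteed to perform well however strongly the sources are correlated, and what is the best possible guarantee?***

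### A. Outline and Summary of Contributions

All results concern signal-agnostic policies, reliable channels and the time-average error.

- We identify a structure that needs no bound on the correlation. With cumulative updates, the joint log-loss of every stationary finite-alphabet process is $L^\natural$-concave in the ages (Theorem 1). So is the excess log-loss for a stationary hidden trajectory observed through conditionally independent noise. The error in the simulation model of [1], which uses ordinary updates and quadratic loss, also has this property.

- For every nonnegative, nondecreasing, $L^\natural$-concave penalty and every $N$, we obtain an expected ratio of $3+\epsilon$ in polynomial time (Algorithm 1 and Theorem 2). The algorithm uses a gain index that values an update both at the true channel speed and at twice that speed. Unbiased noisy evaluations of the penalty suffice, up to a small additive error. On the same class, MGF can lose a factor of order $M$ (Example 1).

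- We prove that no algorithm with subexponentially many queries achieves $3-\epsilon$, even for the joint log-loss of sources that are i.i.d. over time (Theorem 3). The bound applies to all output policies, including AoI-dependent ones.

- We prove that the unrestricted problem, with one separately scored target per source as in [1], has no constant ratio with polynomially many queries (Theorem 4). Hence some restriction on the penalty is necessary.

### B. Related Works

For the weighted sum of ages, stationary randomized policies are within a factor of two of the optimum [3]. Cohen et al. [4] prove the same factor for probe scheduling, whose cost is a weighted sum of minima of ages. Tripathi and Modiano [5] obtain constant factors when an update refreshes other sources with fixed probabilities. These are the closest guarantees to ours. They concern particular forms of overlap, and we do not improve their constants in those cases.

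For correlated Wiener processes, the bounds of [6] differ by a factor that depends on the covariance matrix, and [7] shows that the receiver's memory determines whether weighted AoI is the right objective. For general functions of the AoI vector, [8] computes optimal policies on a state space exponential in $M$. To our knowledge, no earlier efficient policy has a constant ratio for arbitrary stationary sources.

When the symbols are i.i.d. over time, our problem is a perpetual version of min-sum submodular cover, in which every window of an infinite schedule is charged. The one-shot problem has a greedy 4-approximation [9], [10]. That algorithm builds a single ordering and does not control later windows.

We use several known tools. $L^\natural$-concavity and its continuous extension come from discrete convex analysis [11]. Submodularity of entropy is classical [12], and its analogue for conditionally independent observations appears in [13]. Optimizing with modified marginal gains is the idea of non-oblivious local search [14], [15], and our iteration is online gradient ascent [16]. The lower bounds hide a set from a value oracle, as in [17], [18], and the second one uses polynomial secret sharing [19].

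## II. System Model

### A. Communication Model

Source $m\in[M]=\{1,\dots,M\}$ holds an observation $X_{m,t}$ in slot $t$. Let $\pi_m(t)=1$ if it is scheduled in slot $t$, and $\pi_m(t)=0$ otherwise. At most $N$ sources are scheduled per slot, where $1\le N<M$. A transmission takes one slot and always succeeds. Thus the AoI satisfies $\Delta_m(t+1)=1$ if $\pi_m(t)=1$, and $\Delta_m(t+1)=\Delta_m(t)+1$ otherwise. The initial ages are fixed positive integers.

We write $\mathbb Z_+=\{0,1,\dots\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator vector of $S$. The operations $\vee$ (maximum), $\wedge$ (minimum) and rounding act coordinatewise. For $\delta\in\mathbb Z_+^M$, let $X_{-\delta}=(X_{m,-\delta_m})_{m\in[M]}$.

### B. Inference Model

The receiver makes Bayes-optimal predictions from the freshest observations and their ages. For stationary processes and signal-agnostic scheduling, its expected loss is a function $g(\Delta(t))$ of the AoI vector [1, Lemma 1]. We call $g:\mathbb Z_+^M\to[0,\infty)$ the *penalty*.

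Our main case is that of *cumulative updates*. Source $m$ produces symbols $U_{m,t}$ from a finite alphabet, the process $(U_{1,t},\dots,U_{M,t})_{t\in\mathbb Z}$ is stationary, and
$$X_{m,t}=(U_{m,s})_{s\le t}.$$
A packet only needs to contain the symbols produced since the previous packet of that source. This models systems limited by channel access rather than payload size. Remark 1 treats packets of bounded length.

Under logarithmic loss, the receiver can predict the undelivered symbols jointly or source by source. The two penalties are
$$g^{\rm joint}(\delta)=H(X_0\mid X_{-\delta}),\qquad g^{\rm sep}(\delta)=\sum_{m=1}^M H(X_{m,0}\mid X_{-\delta}).\tag{1}$$
For independent sources with entropy rates $h_m$, both equal the weighted AoI $\sum_m h_m\delta_m$.

The joint penalty has a second meaning. The excess log-loss that staleness causes for a target $Y$ is $I(Y;X_0\mid X_{-\delta})$, and $g^{\rm joint}(\delta)$ is the maximum of this quantity over all targets.

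## III. Problem Formulation

Let $\Pi$ be the set of causal, possibly randomized policies that do not observe the signals and satisfy $\sum_m\pi_m(t)\le N$ for all $t$. We study the time-average formulation given in the appendix of [1]:
$$V(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_\pi\, g(\Delta(t)),\qquad V_{\rm opt}=\inf_{\pi\in\Pi}V(\pi).\tag{2}$$

A table of $g$ has exponential size even for bounded ages, so we use the query model. An algorithm knows $M$ and $N$, adaptively requests values $g(\delta)$, and then outputs a policy in $\Pi$. Its ratio on an instance is $\mathbb E V(\pi)/V_{\rm opt}$, where the expectation is over the algorithm's randomness.

## IV. Structure of the AoI Penalty Function

**Definition 1 ($L^\natural$-concave penalty).** A function $g:\mathbb Z_+^M\to[0,\infty)$ is an *$L^\natural$-concave penalty* if it is nondecreasing and
$$g(y)+g(z)\le g\big((y-\tau\mathbf 1)\vee z\big)+g\big(y\wedge(z+\tau\mathbf 1)\big)\tag{3}$$
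for all $y,z\in\mathbb Z_+^M$ and $\tau\in\mathbb Z_+$.

Inequality (3) is the standard notion of $L^\natural$-concavity [11]. For $\tau=0$ it is supermodularity: refreshing a source is worth less when the other sources are fresher. It also implies that an extra slot of age at one source costs less when all ages have increased by the same amount. These conditions fix the sign of the interaction between sources and leave its size free.

**Theorem 1.** *The following functions, and their nonnegative linear combinations, are $L^\natural$-concave penalties.*

*(a) The function $g^{\rm joint}$, for cumulative updates of any stationary finite-alphabet process.*

*(b) The function $I(Y;X_0\mid X_{-\delta})$ in the same setting, if the trajectory $Y=(Y_t)_{t\in\mathbb Z}$ is jointly stationary with the symbols and all $U_{m,t}$ are conditionally independent given $Y$.*

*(c) The function $\phi(\min_{m\in S}\delta_m)$, for nonempty $S\subseteq[M]$ and nonnegative, nondecreasing, concave $\phi$.*

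*Proof.* See Appendix A. ∎

Part (a) assumes no Markov property, mixing condition or correlation bound. Part (c) covers the simulation model of [1]. There, the error for target $m$ is $\mathbb E\,\phi_m(\min_{n\in S_m}\delta_n)$, where $\phi_m(d)=(1-a_m^{2d})/(1-a_m^2)$, $|a_m|<1$, and $S_m$ is the random set of sources whose freshest packets contain state $m$.

Separable approximation can fail badly within this class.

**Example 1.** Let $N=1$. Let target 1 have error $\min(\delta_1,\delta_2)+\delta_1/M^2$, and let each other target $m$ have error $\delta_m/M^2$. MGF evaluates each error with all other ages fixed at one, which gives $\delta_m/M^2$ plus a constant for every $m$. It therefore serves the sources in round-robin order, at cost at least $M/4$. Serving source 1 in every second slot, with round robin in the remaining slots, costs at most 4.

## V. Design of Scheduling Policy

Throughout this section, $g$ is an $L^\natural$-concave penalty.

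### A. Extension to Fractional Ages

For $y\in[0,\infty)^M$ and $\xi$ uniform on $[0,1)$, define
$$\bar g(y)=\mathbb E\, g(\lfloor y+\xi\mathbf 1\rfloor),\qquad \psi(y)=\bar g\Big(\frac yN+\rho\mathbf 1\Big),\qquad \chi(y)=\psi\Big(\frac y2\Big),\tag{4}$$
where $\rho=1-1/N$. The function $\psi$ measures age in transmissions rather than slots. The function $\chi$ does the same for a channel that is twice as fast.

**Lemma 1.** *Each $f\in\{\bar g,\psi,\chi\}$ is nonnegative, nondecreasing and supermodular. If $a$ and $b$ are nonnegative combinations of indicator vectors from one chain of subsets of $[M]$, then*
$$f(y+a+b)-f(y+b)\le f(y+a)-f(y)\qquad\text{for all }y\ge0.\tag{5}$$
*Moreover, $f$ is concave along every nonnegative direction.*

*Proof.* See Appendix B. ∎

In particular, the penalty grows at most linearly:
$$g(\delta)\le(1+\|\delta\|_\infty)\,g(\mathbf 1).\tag{6}$$

### B. Two-Speed Gain Index

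Let $x$ be a probability vector on $[M]$ with positive entries. In each slot, the stationary randomized policy $\pi_x$ makes $N$ independent draws from $x$ and schedules the sources drawn.

Read the past draws backward in time as an i.i.d. sequence $n_1,n_2,\dots$, and set
$$A_m=\min\{i:n_i=m\},\qquad G(x)=\mathbb E\,\psi(A).$$
Let $\sigma_j$ add one to every coordinate that is at least $j$. Thus $\sigma_jA$ describes the sequence after an empty position is inserted at $j$. Let $y^{m\downarrow j}$ be the vector $y$ with $y_m$ replaced by $\min(y_m,j)$.

**Definition 2 (Two-speed gain index).** The gain index is $\alpha(x)=\alpha^\psi(x)+\alpha^\chi(x)$, where
$$\alpha^f_m(x)=\mathbb E\sum_{j\ge1}\Big[f(\sigma_jA)-f\big((\sigma_jA)^{m\downarrow j}\big)\Big].\tag{7}$$

The $j$-th term is the error saved by giving the empty position $j$ to source $m$. It includes the benefit to all targets. Each term is nonnegative, and terms with $j>A_m$ vanish. The index is finite by (6).

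**Lemma 2.** *The following hold.*

*(a) For every positive probability vector $x$, $V(\pi_x)\le G(x)$.*

*(b) For every such $x$, $\langle x,\alpha(x)\rangle\le\frac32\big(G(x)-\psi(0)\big)$.*

*(c) For every $\pi\in\Pi$ there is a probability vector $q$ such that, for every such $x$,*
$$G(x)\le3V(\pi)+\tfrac23\langle q-x,\alpha(x)\rangle.\tag{8}$$

*Proof.* See Appendix C. ∎

Inequality (8) is the central step. The competing policy may depend on its whole history, but it enters the last term only through its transmission frequencies $q$. That term is linear in $q$, so a no-regret iteration can make its average arbitrarily small. Convexity of $G$ is not needed.

### C. Scheduling Policy

We allow noisy queries. Conditionally on the past, the answer to a query $\delta$ must have mean $g(\delta)$ and second moment at most $\Gamma^2(1+\|\delta\|_\infty)^2$, for a known $\Gamma>0$. By (6), exact answers satisfy this with $\Gamma=g(\mathbf 1)$. If $g(\mathbf 1)=0$, then $g\equiv0$ and every policy is optimal.

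**Algorithm 1: Two-Speed Gain Ascent**

1. Given $\epsilon\in(0,1]$, set $\theta=\epsilon/8$, $C=60\Gamma M^3/\theta^2$, $K=\lceil3600M^6/\theta^6\rceil$ and $w_1=\mathbf 1/M$.
2. For $k=1,\dots,K$:
   - Set $x_k=(1-\theta)w_k+\theta\mathbf 1/M$, and sample $A$ using draws from $x_k$.
   - Form $\hat\alpha_k$ from the sums in (7) at this $A$. Estimate each value of $\psi$ or $\chi$ by one query, with a fresh $\xi$ in (4).
   - Let $w_{k+1}$ be the Euclidean projection of $w_k+\hat\alpha_k/(C\sqrt K)$ onto the probability simplex.
3. Output $\pi_{x_k}$ for a uniformly random $k\in\{1,\dots,K\}$.

### D. Performance Analysis

**Theorem 2.** *Let $g$ be an $L^\natural$-concave penalty and $1\le N<M$. In expectation, Algorithm 1 uses $O(M^8/\epsilon^7)$ queries and polynomially many arithmetic operations. Its output $\pi$ satisfies*
$$\mathbb E\,V(\pi)\le\Big(3+\frac{3\epsilon}4\Big)V_{\rm opt}+\frac\epsilon4\Gamma.\tag{9}$$
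*With exact queries and $\Gamma=g(\mathbf 1)$, we have $\mathbb E\,V(\pi)\le(3+\epsilon)V_{\rm opt}$.*

*Proof.* See Appendix D. ∎

Theorems 1 and 2 give a ratio of $3+\epsilon$ for the joint log-loss of arbitrarily correlated stationary sources with cumulative updates. Neither the ratio nor the number of exact queries depends on the alphabets or on the law of the process. We have not optimized the polynomial.

**Remark 1 (Bounded packets).** Suppose that $X_{m,t}$ contains only the last $W$ symbols, so that the observations have finite alphabets as in [1]. Let $g_W$ be the corresponding joint log-loss. The truncation $g^{\rm joint}(\delta\wedge W\mathbf 1)$ is an $L^\natural$-concave penalty, and it equals $g_W(\delta)$ when the symbols are i.i.d. over time. For any fixed stationary process, running Algorithm 1 on the truncation gives the same guarantee for $g_W$, up to an additive term that vanishes as $W\to\infty$. See Appendix A.

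## VI. Limits of Efficient Scheduling

### A. Jointly Scored Targets

**Theorem 3.** *For every $\epsilon>0$ there are $c>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $1\le N\le cM$. For every randomized algorithm that makes at most $e^{cM}$ exact queries, there is a finite-alphabet process, i.i.d. over time, whose penalty $g^{\rm joint}$ gives*
$$\mathbb E\,V(\pi)\ge(3-\epsilon)V_{\rm opt}>0.$$

*Proof.* See Appendix E. ∎

Hence three is the exact threshold in the query model, both for joint log-loss and for the whole class of $L^\natural$-concave penalties. In particular, no query-efficient algorithm extends the factor of two in [3], [4] to general correlation. The theorem includes the regime of [1] in which $N/M$ is fixed, provided this fraction is small enough.

### B. Separately Scored Targets

**Theorem 4.** *Fix $p>0$. Let $N=1$ and $M=d^3+d$, where $d$ is a sufficiently large even integer. For every randomized algorithm that makes at most $M^p$ exact queries, there is a finite-alphabet process, i.i.d. over time, whose penalty $g^{\rm sep}$ gives*
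$$\mathbb E\,V(\pi)\ge c_p\frac{M^{1/3}}{\log M}\,V_{\rm opt}>0.$$
*Here $c_p>0$ depends only on $p$. The bound holds even if each query returns all $M$ terms of $g^{\rm sep}$.*

*Proof.* See Appendix E. ∎

Theorems 3 and 4 remain true when each observation contains only the last $M$ symbols. Theorem 4 then concerns the time-average problem of [1] itself, with finite alphabets, targets $Y_{m,t}=X_{m,t}$ and logarithmic loss.

The two penalties in (1) behave differently because separate scoring can charge the same missing bit many times. A hidden group of sources may then be very valuable as a whole, while its smaller subsets give no sign of this value.

## VII. Conclusion and Future Work

For stationary sources with cumulative updates, joint log-loss can be minimized within a factor of $3+\epsilon$ whatever the correlation. No smaller constant is possible with subexponentially many queries. Under separate scoring, polynomially many queries give no constant factor.

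Three questions remain open. The first is the best ratio for the discounted objective. The second is whether the factor three is attainable under the bandit feedback of [1], since Algorithm 1 evaluates the penalty at ages of its own choosing. The third is the computational threshold when the source distribution is given explicitly, which our query bounds do not address.

## References

[1] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "AoI-based scheduling of correlated sources for timely inference," arXiv:2509.01926, 2025.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, and E. Modiano, "Optimizing age of information in wireless networks with throughput constraints," *IEEE INFOCOM*, 2018.

[4] E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur, "Probe scheduling for efficient detection of silent failures," arXiv:1302.0792.

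[5] V. Tripathi and E. Modiano, "Optimizing age of information with correlated sources," *IEEE/ACM Trans. Netw.*, vol. 32, no. 6, 2024.

[6] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," *IEEE Trans. Mobile Comput.*, vol. 24, no. 2, 2025.

[7] A. Li, E. Uysal, and M. Skoglund, "Remote fusion estimation of correlated Wiener processes: Age versus memory," arXiv:2612.44280.

[8] K. Zhang, Y. Sun, and B. Ji, "Multimodal remote inference," arXiv:2508.07555.

[9] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, 2004.

[10] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," *NIPS*, 2008.

[11] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[12] S. Fujishige, "Polymatroidal dependence structure of a set of random variables," *Information and Control*, vol. 39, 1978.

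[13] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," *UAI*, 2005.

[14] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM J. Comput.*, vol. 43, 2014.

[15] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," *ICML*, 2022.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[17] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," *ACM EC*, 2008.

[18] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, vol. 40, 2011.

[19] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

## Appendix A: Proofs of Theorem 1 and Remark 1

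**Part (a).** Write $g=g^{\rm joint}$. It is finite, nonnegative and nondecreasing. Fix $y,z$ and an integer $n\ge\|y\vee z\|_\infty$. For $\delta\le n\mathbf 1$, the chain rule gives
$$g(\delta)=g(n\mathbf 1)-H(X_{-\delta}\mid X_{-n\mathbf 1}).$$
The symbols in $X_{-(y\wedge z)}$ and $X_{-(y\vee z)}$ are the union and the intersection of those in $X_{-y}$ and $X_{-z}$. Submodularity of conditional entropy therefore shows that $g$ is supermodular.

The chain rule and stationarity also give
$$g(\delta+\tau\mathbf 1)=H(X_{-\tau\mathbf 1}\mid X_{-\delta-\tau\mathbf 1})+H(X_0\mid X_{-\tau\mathbf 1})=g(\delta)+g(\tau\mathbf 1).$$
Apply supermodularity to $y$ and $z+\tau\mathbf 1$, and note that
$$y\vee(z+\tau\mathbf 1)=\big((y-\tau\mathbf 1)\vee z\big)+\tau\mathbf 1.$$
Cancelling $g(\tau\mathbf 1)$ from both sides yields (3).

**Part (b).** The function is nonnegative, and it is nondecreasing by the chain rule for mutual information. Conditional independence and stationarity give
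$$I(Y;X_0\mid X_{-\delta})=g^{\rm joint}(\delta)-\sum_m\delta_mH(U_{m,0}\mid Y).$$
Linear functions satisfy (3) with equality, so the claim follows from (a).

**Part (c).** Let $a=\min_{m\in S}y_m$ and $b=\min_{m\in S}z_m$. The right side of (3) is at least $\phi((a-\tau)\vee b)+\phi(a\wedge(b+\tau))$. These two arguments lie between $a$ and $b$ and have sum $a+b$. By concavity, the expression is at least $\phi(a)+\phi(b)$.

Finally, Definition 1 is preserved by nonnegative linear combinations. ∎

**Remark 1.** Applying (3) to $y\wedge W\mathbf 1$ and $z\wedge W\mathbf 1$, and then using monotonicity, proves (3) for the truncation.

Conditioning on more symbols reduces entropy, and at most $\|\delta\|_\infty$ slots contain undelivered symbols. Hence
$$0\le g_W(\delta)-g^{\rm joint}(\delta\wedge W\mathbf 1)\le\|\delta\|_\infty H(U_{1,0},\dots,U_{M,0}).$$
For i.i.d. symbols the additional conditioning is irrelevant, and the difference is zero. In general, the difference tends to zero for each $\delta$, by martingale convergence of conditional entropies.

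Every policy that Algorithm 1 can output has $x_m\ge\theta/M$, so its ages have uniformly geometric tails. The average difference therefore tends to zero uniformly over these policies. The optimum for the truncation is at most the optimum for $g_W$, which completes the argument. ∎

## Appendix B: Proof of Lemma 1

The function $\bar g$ is nonnegative, nondecreasing and continuous, and it agrees with $g$ on integer points. We show that it satisfies (3) for all real $y,z\ge0$ and $\tau\ge0$.

Put $k=\lfloor\tau+\xi\rfloor$ and $\xi'=\tau+\xi-k$. Then $\xi'$ is also uniform on $[0,1)$. For $y'=\lfloor y+\xi\mathbf 1\rfloor$ and $z'=\lfloor z+\xi'\mathbf 1\rfloor$, we have
$$(y'-k\mathbf 1)\vee z'=\big\lfloor((y-\tau\mathbf 1)\vee z)+\xi'\mathbf 1\big\rfloor,$$
$$y'\wedge(z'+k\mathbf 1)=\big\lfloor(y\wedge(z+\tau\mathbf 1))+\xi\mathbf 1\big\rfloor.$$
Apply (3) to $y',z',k$ and take expectations. The inequality passes to $\psi$ and $\chi$ by a change of variables. Taking $\tau=0$ gives supermodularity.

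Next let $a=\tau\mathbf 1_S$ and $b=\tau'\mathbf 1_{S'}$, with $S'\subseteq S$ and $\tau,\tau'\ge0$. Then
$$(y+a+b-\tau\mathbf 1)\vee y=y+b,\qquad(y+a+b)\wedge(y+\tau\mathbf 1)=y+a.$$
Thus (3) gives (5) in this case. Since (5) is symmetric in $a$ and $b$, the order of inclusion does not matter. The general case follows by telescoping over the summands of $a$ and $b$.

Every nonnegative vector is a nonnegative combination of the indicators of its level sets. Taking $a=b$ in (5) gives midpoint concavity in that direction, and continuity gives concavity. ∎

## Appendix C: Proof of Lemma 2

**Part (a).** At time $t$, the $i$-th most recent draw was made in slot $t-\lceil i/N\rceil$. If $\|A\|_\infty\le Nt$, then
$$\Delta(t)=\lceil A/N\rceil\le A/N+\rho\mathbf 1,$$
so $g(\Delta(t))\le\psi(A)$. The complementary event has probability exponentially small in $t$. By (6), its contribution vanishes.

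**Part (b).** Let $A^{(j)}_m=\min\{i\ne j:n_i=m\}$, so that $A^{(j)}$ ignores draw $j$. Deleting one term of an i.i.d. sequence leaves an i.i.d. sequence. Therefore
$$A^{(j)}\ \text{has the same law as}\ \sigma_jA.\tag{10}$$
Moreover, $n_j$ is independent of $A^{(j)}$, and $A=(A^{(j)})^{n_j\downarrow j}$. It follows that
$$\langle x,\alpha^f(x)\rangle=\mathbb E\sum_{j\ge1}\big[f(\sigma_jA)-f(A)\big].\tag{11}$$

Fix $A$, and let $e_j$ be the indicator vector of $\{m:A_m\ge j\}$. These sets form a chain, $A=\sum_je_j$, and $\sigma_jA=A+e_j$. Put $s_j=\sum_{i<j}e_i$. By (5),
$$f(A+e_j)-f(A)\le f(s_j+e_j)-f(s_j).$$
Summing over $j$ gives
$$\sum_j[f(\sigma_jA)-f(A)]\le f(A)-f(0).\tag{12}$$

Alternatively, split the increment $e_j$ into two halves. By (5), each half contributes at most $f\big((A+s_j+e_j)/2\big)-f\big((A+s_j)/2\big)$. Summing gives
$$\sum_j[f(\sigma_jA)-f(A)]\le2\big[f(A)-f(A/2)\big].\tag{13}$$

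Use the average of (12) and (13) for $\psi$, and use (12) for $\chi$. The total is
$$\tfrac12[\psi(A)-\psi(0)]+[\psi(A)-\psi(A/2)]+[\psi(A/2)-\psi(0)]=\tfrac32[\psi(A)-\psi(0)].$$
Together with (11), this proves (b).

**Part (c).** We superimpose the draws of $\pi_x$ on a copy of $\pi$ that is slowed down by a factor of three. We then bound the cost of the superposition from both sides.

Fix $T$, and let $D$ be the AoI vector of $\pi$ at a uniformly random time in $\{0,\dots,T-1\}$. Define
$$q_m=\frac1{NT}\Big(1+\sum_{t<T}\mathbb E\,\pi_m(t)\Big).$$
If $\Delta_m(t)=r$, then either $m$ was scheduled in slot $t-r$, or $r=\Delta_m(0)+t$. Hence $\Pr(D_m=r)\le Nq_m$ for every $r$.

Take $J$ uniform on $\{1,\dots,3N\}$, with $J$, $D$ and the draws $(n_i)$ independent. Set
$$B=3N(D-\mathbf 1)+J\mathbf 1,\qquad Z=A\wedge B.$$
The vector $B$ is bounded and has positive integer entries. Since $B_m$ determines both $D_m$ and $J$,
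$$\Pr(B_m=r)\le q_m/3\qquad\text{for all }m,r.\tag{14}$$

*Step 1: A lower bound on $\mathbb E\,\psi(Z)$.* By monotonicity and supermodularity, the gain $\psi(y)-\psi(y^{m\downarrow j})$ is nondecreasing in $y$. Lowering the coordinates of $A$ one at a time therefore gives
$$\psi(A)-\psi(Z)\le\sum_m\big[\psi(A)-\psi(A^{m\downarrow B_m})\big].$$
Average over $B$ using (14), and then use $A\le\sigma_jA$. We obtain
$$G(x)-\mathbb E\,\psi(Z)\le\sum_m\frac{q_m}3\,\mathbb E\sum_{j\ge1}\big[\psi(A)-\psi(A^{m\downarrow j})\big]\le\tfrac13\langle q,\alpha^\psi(x)\rangle.\tag{15}$$

*Step 2: An upper bound on $\mathbb E\,\psi(Z)$.* The vectors $\sigma_jZ-Z$ are indicators of a chain, and their sum is $Z$. Since $\psi(Z)=\chi(2Z)$, inequality (5) gives
$$\psi(Z)-\chi(Z)\le\sum_{j\ge1}\big[\chi(\sigma_jZ)-\chi(Z)\big].\tag{16}$$
We have $\sigma_jZ=\sigma_jA\wedge\sigma_jB$. Thus the $j$-th term equals $P_j+Q_j$, where
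$$P_j=\chi(\sigma_jA\wedge\sigma_jB)-\chi(\sigma_jA\wedge B),\qquad Q_j=\chi(\sigma_jA\wedge B)-\chi(Z).$$
Both terms are nonnegative, so sums and expectations may be interchanged.

To bound $P_j$, fix $y=\sigma_jA$. Raise the coordinates from $y\wedge B$ to $y\wedge\sigma_jB$ one at a time. All intermediate vectors are at most $y$, so supermodularity gives
$$P_j\le\sum_{m:\,B_m\ge j}\big[\chi(y^{m\downarrow(B_m+1)})-\chi(y^{m\downarrow B_m})\big].$$
By (14), the expectation of the right side over $B$ is at most
$$\sum_m\frac{q_m}3\sum_{r\ge j}\big[\chi(y^{m\downarrow(r+1)})-\chi(y^{m\downarrow r})\big]=\sum_m\frac{q_m}3\big[\chi(y)-\chi(y^{m\downarrow j})\big].$$
Consequently,
$$\sum_j\mathbb EP_j\le\tfrac13\langle q,\alpha^\chi(x)\rangle.\tag{17}$$

To bound $Q_j$, use (10) to write
$$\sum_j\mathbb EQ_j=\mathbb E\sum_j\big[\chi(A^{(j)}\wedge B)-\chi(Z)\big].$$
Ignoring draw $j$ changes $A$ only if $j=A_m$ for some $m$, and then it raises only coordinate $m$. The nonzero terms are therefore increments from $Z$ in distinct coordinates, each ending at a point no larger than $B$. By supermodularity, their sum is at most the increment obtained by making all these changes together. Monotonicity now gives
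$$\sum_j\mathbb EQ_j\le\mathbb E\,\chi(B)-\mathbb E\,\chi(Z).\tag{18}$$

Substitute (17) and (18) into (16), cancel $\mathbb E\,\chi(Z)$, and add (15). The result is
$$G(x)\le\mathbb E\,\chi(B)+\tfrac13\langle q,\alpha(x)\rangle.\tag{19}$$

*Step 3: Returning to the cost of $\pi$.* By (4),
$$\chi(B)=\bar g\Big(\tfrac32D+\Big(\frac J{2N}+\rho-\frac32\Big)\mathbf 1\Big).$$
The coefficient of $\mathbf 1$ has mean $(N-3)/(4N)\le\rho/2$. Concavity along $\mathbf 1$, monotonicity and (5) give
$$\mathbb E[\chi(B)\mid D]\le\bar g\big(\tfrac32D+\tfrac\rho2\mathbf 1\big)\le\bar g\big(\tfrac32D\big)+\bar g\big(\tfrac\rho2\mathbf 1\big)-\bar g(0).$$
Concavity along $D$ and $\bar g(0)\ge0$ imply $\bar g(\frac32D)\le\frac32g(D)$. By its definition, $\bar g$ is affine on the segment from $0$ to $\mathbf 1$. Hence
$$\bar g\big(\tfrac\rho2\mathbf 1\big)-\bar g(0)=\tfrac12\big[\bar g(\rho\mathbf 1)-\bar g(0)\big]\le\tfrac12\psi(0).$$
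Combining these bounds with (19) and part (b) gives
$$G(x)\le\tfrac32\mathbb E\,g(D)+\tfrac12\psi(0)+\tfrac13\langle q-x,\alpha(x)\rangle+\tfrac12\big(G(x)-\psi(0)\big).$$
Equivalently,
$$G(x)\le3\,\mathbb E\,g(D)+\tfrac23\langle q-x,\alpha(x)\rangle.$$

Finally, $q$ does not depend on $x$, and $\sum_mq_m\le1+M/(NT)$. Let $T\to\infty$ along a subsequence on which $q$ converges. Since $\alpha(x)\ge0$, the limit may be increased to a probability vector. This proves (8). ∎

## Appendix D: Proof of Theorem 2

Conditionally on earlier iterations, $\hat\alpha_k$ has mean $\alpha(x_k)$. Put $a=\|A\|_\infty$. Each coordinate of $\hat\alpha_k$ is a signed sum of at most $4a$ answers, and every queried age is at most $a+1$. Given $A$, the $L^2$ norm of that coordinate is therefore at most $4a\Gamma(a+2)\le12\Gamma a^2$.

Each $A_m$ is geometric with parameter at least $\theta/M$, so $\mathbb EA_m^4\le24(M/\theta)^4$. Thus
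$$\mathbb E\|\hat\alpha_k\|_2^2\le144\Gamma^2M\sum_m\mathbb EA_m^4\le3456\,\Gamma^2M^6/\theta^4\le C^2.$$
An iteration uses at most $4\sum_m\mathbb EA_m\le4M^2/\theta$ queries in expectation. This gives the stated complexity.

Fix $\pi'\in\Pi$, take its vector $q$ from Lemma 2(c), and put $\eta=1/(C\sqrt K)$. Projection does not increase distances, so
$$\|w_{k+1}-q\|^2\le\|w_k-q\|^2-2\eta\langle q-w_k,\hat\alpha_k\rangle+\eta^2\|\hat\alpha_k\|^2.$$
Summing and using $\|w_1-q\|^2\le2$ gives
$$\frac1K\sum_k\mathbb E\langle q-w_k,\alpha(x_k)\rangle\le\frac{3C}{2\sqrt K}\le\frac32\theta\Gamma.$$
Since $w_k\le x_k/(1-\theta)$ and $\alpha\ge0$, Lemma 2(b) gives
$$\langle w_k-x_k,\alpha(x_k)\rangle\le\frac{3\theta}{2(1-\theta)}G(x_k).$$

Let $\bar G=K^{-1}\sum_k\mathbb E\,G(x_k)$, which is finite by (6). Averaging (8) yields
$$\bar G\le3V(\pi')+\theta\Gamma+\frac\theta{1-\theta}\bar G.$$
As $\theta\le1/8$, it follows that
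$$\bar G\le(1+2\theta)\big(3V(\pi')+\theta\Gamma\big)\le(3+6\theta)V(\pi')+2\theta\Gamma.$$
Lemma 2(a) and the infimum over $\pi'$ prove (9). For exact queries, $\Gamma=g(\mathbf 1)\le V_{\rm opt}$ because all ages are at least one. ∎

## Appendix E: Proofs of Theorems 3 and 4

Suppose that the symbol vectors are i.i.d. copies of $U=(U_1,\dots,U_M)$. At lag $s$, the receiver knows the symbols of the sources in $S_s(\delta)=\{m:\delta_m\le s\}$. Both penalties in (1) therefore have the form
$$g(\delta)=\sum_{s\ge0}F(S_s(\delta)).\tag{20}$$
Here $F(S)=H(U\mid U_S)$ for joint scoring, and $F(S)=\sum_mH(U_m\mid U_S)$ for separate scoring. If observations contain only the last $M$ symbols, the sum in (20) is restricted to $s<M$. All estimates below hold in that case too.

**Lemma 3.** *Consider instances $F_R$, where $R$ is uniform on a finite set. Suppose that a fixed set function $F_0\ge0$ satisfies:*

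*(i) $\Pr(F_R(S)\ne F_0(S))\le\beta$ for every $S$;*

*(ii) $\sum_{s<M}F_0(S_s)\ge\Phi\ge0$ whenever $|S_s|\le Ns$ for all $s<M$.*

*Then every algorithm with at most $Q$ queries has an instance on which*
$$\mathbb E\,V(\pi)\ge\big(1-(Q+1)(M+1)\beta\big)\Phi.$$
*For queries that return the $M$ separate terms, the same holds if agreement in (i) is termwise.*

*Proof.* Fix the algorithm's random bits, and answer its queries using $F_0$. This determines queries and an output $\pi_0$ that do not depend on $R$. A query involves at most $M+1$ distinct sets. Hence the event $\mathcal E$ that $F_R$ gives the same answers has probability at least $1-Q(M+1)\beta$. On $\mathcal E$, the output is $\pi_0$.

Run $\pi_0$ independently of $R$. For $t\ge M$ and $s<M$, we have $|S_s(\Delta(t))|\le Ns$. The functions $F_R$ and $F_0$ agree on all these sets except with probability at most $M\beta$. Therefore
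$$\mathbb E\big[\mathbf 1_{\mathcal E}\,g_R(\Delta(t))\big]\ge\big(1-(Q+1)(M+1)\beta\big)\Phi.$$
Average over time. A finite average of upper limits is at least the upper limit of the average, so the bound holds for the cost averaged over $R$. Now average over the algorithm's random bits and choose the worst $R$. ∎

### Proof of Theorem 3

Fix an integer $\Lambda\ge2$, and put
$$k=\lfloor M/(6\Lambda^2)\rfloor,\qquad L=\Lambda k,\qquad c=1/(12\Lambda^2).$$
For large $M$, we have $N\le cM\le k$. Let $R$ be a uniformly random $L$-element subset of $[M]$.

*Step 1: A set function.* Define
$$h(i)=\big((i+k)^{-3}-(L+k)^{-3}\big)^+,\qquad u(s)=\sum_{j\ge1}(j-s)^+h(j).$$
Both functions are nonincreasing and vanish from $L$ onward. For $j\ge1$, let
$$h_j(a)=\begin{cases}h(j+a),&0\le a\le k,\\[2pt]\big(h(j+k)-3(a-k)(j+2k)^{-4}\big)^+,&a>k.\end{cases}$$
In other words, continue the convex function $(j+a+k)^{-3}$ along its tangent at $a=k$, subtract $(L+k)^{-3}$, and take the positive part. Thus $h_j$ is convex and nonincreasing, and $0\le h_j(a)\le h(j+a)$. Set
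$$F(a,b)=\sum_{j\ge1}(j-b)^+h_j(a).$$
Then $0\le F(a,b)\le u(a+b)$, and
$$F(a,b)=u(a+b)\qquad\text{if }a\le k\text{ or }a+b\ge L.\tag{21}$$

*Step 2: Sources that realize it.* For $i,j\ge1$, let $w_{ij}=h_j(i-1)-2h_j(i)+h_j(i+1)$. These numbers are nonnegative and rational, and finitely many are nonzero. Summing second differences gives $h_j(a)=\sum_iw_{ij}(i-a)^+$. Hence
$$F(a,b)=\sum_{i,j\ge1}w_{ij}(i-a)^+(j-b)^+.\tag{22}$$

Choose a prime $\ell>M$. Let $P(y,z)$ be a uniformly random polynomial over $\mathbb F_\ell$, of degree less than $i$ in $y$ and less than $j$ in $z$. Give source $m$ the polynomial $P(m,\cdot)$ if $m\in R$, and $P(\cdot,m)$ otherwise.

For a set $S$, put $a=|S\cap R|$ and $b=|S\setminus R|$. The kernel of its observation map consists of the polynomials divisible by
$$\prod_{m\in S\cap R}(y-m)\prod_{m\in S\setminus R}(z-m).$$
This kernel has dimension $(i-a)^+(j-b)^+$, which is the conditional entropy of $P$ in units of $\ln\ell$.

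Let $\kappa$ be a common denominator of the $w_{ij}$. In each slot, use $\kappa w_{ij}$ independent polynomials of each type $(i,j)$. Since $F(L,M-L)=0$, the full symbol vector determines all the polynomials. By (22), in units of $\kappa\ln\ell$,
$$H(U\mid U_S)=F(|S\cap R|,|S\setminus R|).$$
This unit does not depend on $R$.

*Step 3: The cost for an algorithm.* Take $F_0(S)=u(|S|)$. By (21), a disagreement requires $|S|<L$ and $|S\cap R|>k$. Its probability is at most
$$\binom Lk\Big(\frac LM\Big)^k\le\Big(\frac{e\Lambda^2k}M\Big)^k\le2^{-k}.$$
Lemma 3 applies with $\beta=2^{-k}$ and $\Phi=\sum_{s\ge0}u(Ns)$. Since $u$ is nonincreasing,
$$N\Phi\ge\sum_{s\ge0}u(s)\ge\frac12\sum_{j=1}^Lj^2h(j)\ge\frac12\sum_{j=1}^L\Big[\frac1{j+k}-\frac{2k}{(j+k)^2}-\frac{j^2}{(L+k)^3}\Big].$$
The first sum is at least $\ln\Lambda-1$, the second is at most 2, and the third is at most 1. Thus
$$N\Phi\ge\tfrac12\ln\Lambda-2.\tag{23}$$

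*Step 4: The optimal cost.* Serve $R$ in round-robin order, $N$ sources per slot. Eventually, $S_s$ consists of $Ns$ elements of $R$ when $Ns<L$, and contains $R$ otherwise. Hence
$$NV_{\rm opt}\le N\sum_{s\ge0}F(Ns,0)\le(N+k)F(0,0)+\sum_{a>k}F(a,0).$$
We have $F(0,0)\le\sum_{j\ge1}(j+k)^{-2}\le1/k$. The area under the tangent line gives $\sum_{a>k}h_j(a)\le\frac16(j+2k)^{-2}$. Therefore
$$NV_{\rm opt}\le2+\frac16\sum_{j=1}^L\frac j{(j+2k)^2}\le2+\tfrac16\ln\Lambda.\tag{24}$$
Also, $V_{\rm opt}\ge F(0,0)>0$.

Choose $\Lambda$ so that the ratio of the right sides of (23) and (24) exceeds $3-\epsilon/2$. Since $(e^{cM}+1)(M+1)2^{-k}\to0$ as $M\to\infty$, Lemma 3 proves the theorem. ∎

### Proof of Theorem 4

Call sources $1,\dots,d$ *helpers*, and divide the other $d^3$ sources into $d$ groups of size $d^2$. Put $L=d/2$. Choose $k=\Theta_p(\log M)$ so that
$$(M^p+1)(M+1)\,k\,2^{1-k}\le\tfrac12.$$
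Let $R$ be a uniformly random set of $k$ helpers, and fix a prime $\ell>2^d$.

Choose $\lambda\in\mathbb F_\ell^R$ such that
$$\sum_{n\in R}\lambda_n\prod_{m\in T}(n-m)\ne0\qquad\text{for all }T\subseteq[d]\text{ with }R\not\subseteq T.\tag{25}$$
Each condition excludes one hyperplane. There are fewer than $\ell$ conditions, so such a $\lambda$ exists.

In each slot, draw independent uniform polynomials $P_1,\dots,P_d$ over $\mathbb F_\ell$ of degree less than $L$. Helper $n$ observes $(P_i(n))_{i\le d}$. Every source in group $i$ observes $\sum_{n\in R}\lambda_nP_i(n)$. We measure entropy in units of $\ln\ell$.

Let $S$ have helper set $T$ and meet $r$ groups. Suppose that $|T|<L$ and $R\not\subseteq T$. Testing on the polynomial $\prod_{m\in T}(y-m)$ and using (25) shows that a group's linear functional is independent of the evaluations at $T$. If instead $|T|\ge L$, the helpers determine every polynomial. In both cases,
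$$H(U_S)=r\min(|T|+1,L)+(d-r)\min(|T|,L).\tag{26}$$

The right side of (26) does not depend on $R$ and is nondecreasing in $S$. Define the $M$ terms of $F_0$ by inserting it into $H(U_m\mid U_S)=H(U_{S\cup\{m\}})-H(U_S)$. All terms are correct unless $|T|<L$ and $|T\cap R|\ge k-1$. Since $|T|<d/2$ in that case, the probability of disagreement is at most $\beta=k2^{1-k}$.

If $|S|<L$, then $S$ misses at least $d/2$ groups. Each source in those groups contributes one to $F_0(S)$, so $F_0(S)\ge d^3/2$. Lemma 3 applies with $\Phi=Ld^3/2=d^4/4$, and it gives an instance with
$$\mathbb E\,V(\pi)\ge d^4/8.$$

On the other hand, cycle through $R$ in even slots and through all helpers in odd slots. The group symbols are then known at every lag $s\ge2k$, and the helper symbols at every lag $s\ge2d$. Each group symbol has entropy one and each helper symbol has entropy $d$. Thus
$$0<V_{\rm opt}\le2k\cdot d^3+2d\cdot d^2=2(k+1)d^3.$$
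The ratio is at least $d/(16(k+1))$, which is at least $c_pM^{1/3}/\log M$. ∎
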